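\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\FFF{\mathcal{F}}
\def\YYY{\mathcal{Y}}
\def\AAA{\mathcal{A}}
\def\GGG{\mathcal{G}}
\def\UUU{\mathcal{U}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\one{\boldsymbol{1}}
\def\zero{\boldsymbol{0}}
\def\pp{\boldsymbol{p}}
\def\rr{\boldsymbol{r}}
\def\XX{\boldsymbol{X}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}
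\title{Extremal points of $d$-dimensional Bernoulli classes:\\
explicit form, and a sharp threshold for their number under equal means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We list the extremal points of the class of $d$-dimensional Bernoulli distributions with given means, by explicit formulas indexed by sets of sign vectors. We then count them, as $d\to\infty$, when all the means equal $p\le 1/2$. For each fixed $p\in(0,1/2)$ their number is asymptotic to $2^{d^2-d+1}/d!$, and almost all of them are given by a single formula and are pairwise positively correlated. This count has a sharp threshold of validity at $1-2p=\sqrt{\pi\log d/(4d)}$. If $1-2p=x/d$ with $x\ge0$ fixed, the number is asymptotic to $e^{-x^2/\pi}\,2^{d^2}/(d+1)!$.
\end{abstract}

\section*{Introduction}

The joint laws of $d$ Bernoulli variables with common mean $p$ form a convex polytope $\FFF_d(p)$. Sharp bounds for moments and for many risk measures are attained at its extremal points \citep{FS18}, so one would like to know what these points are and how many there are. \citet{FS25} settle both questions for $d=3$. Their Theorem 2.1 lists six extremal points for $p\le1/3$ and nine for $1/3<p<1/2$. They leave higher dimensions open, and observe numerically that already for $d=4$ the number $N_d(p)$ of extremal points depends on $p$ in a complicated way.

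Several results are available for general $d$. \citet{FS24} construct families of extremal points from a polynomial representation, which \citet{MS26} develop for $p=1/2$. \citet{FS26} extend it to arbitrary means. They give a rank test for extremality and further constructions, and they characterize the extremal points for $p=1/2$. The closest counting result comes from game theory. For $p\le1/d$ the extremal points correspond to the minimal balanced collections on $d$ players, whose number is asymptotic to $2^{d^2-d+1}/d!$ \citep{BZ25,GGLM26}. This correspondence fails for larger $p$. To our knowledge, the asymptotics of $N_d(p)$ were not known for any fixed $p\in(0,1/2)$.

We first extend the three-dimensional list to every dimension and every vector of means (Theorem \ref{thm:list}). This step is elementary and builds on the representation of \citet{FS26}. Our main result is Theorem \ref{thm:count}. It shows that the formula $N_d(p)\sim2^{d^2-d+1}/d!$ extends from $p\le 1/d$ to the range
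\[
p\le\frac12-\frac{1+\eps}{4}\sqrt{\frac{\pi\log d}{d}},
\]
for any fixed $\eps>0$, and that the constant $1/4$ cannot be lowered. In this range almost every extremal point is a direct analogue of one of two columns of the three-dimensional table. The theorem also shows that $N_d(p)$ is exponentially larger when $1/2-p$ is of order $1/d$, where it follows a Gaussian profile. As an application, for fixed $p<1/2$ all the correlations of almost every extremal point are close to $(1-2p)/(2-2p)$.

Counting extremal points amounts to counting the simplices on the vertices of the cube that contain a given point. We do this by changing signs of vertices. The idea goes back to \citet{W62}, and it appears as column complementation in \citet{BZ25}. For Gaussian vertices the containment probability is studied by \citet{KZ20}. In the discrete case our main tool is an exponential bound for the kernel of a random sign matrix, Lemma \ref{lem:kernel}.

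Section \ref{sec:rep} fixes the notation. Section \ref{sec:ext} states the two theorems, proves the first and works out dimensions three and four. Section \ref{sec:count} proves the second. Correlations are treated in Section \ref{sec:corr}, and open questions in Section \ref{sec:conc}.

\section{Bernoulli distributions in dimension $d$}\label{sec:rep}

Throughout, $d\ge2$ and logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $e_i$ for the coordinate vectors.

\subsection{Geometrical representation}

Let $\XX$ be a Bernoulli vector with mean $\pp\in(0,1)^d$. We work with the probability mass function (pmf) $f$ of $\one-2\XX$, so that the outcome $\XX=\zero$ becomes the point $\one$. With $z=\one-2\pp$, the Fr\'echet class is
\[
\FFF_d(\pp)=\Big\{f\text{ pmf on }\{-1,1\}^d:\ \sum_y f(y)\,y=z\Big\}.
\]
A pmf in this class is extremal if and only if its support is affinely independent. Indeed, the directions in which $f$ can be moved both ways inside the class are the affine relations on its support.

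For equal means we write $\FFF_d(p)$. Replacing $\XX$ by $\one-\XX$, we may assume $p\le1/2$. Then
\[
z=t\one,\qquad t=1-2p\in[0,1).
\]

\subsection{Algebraic representation}

Let $\YYY$ contain one vector from each antipodal pair $\{y,-y\}\subset\{-1,1\}^d$, with $\one\in\YYY$. Thus $|\YYY|=2^{d-1}$. To $f\in\FFF_d(\pp)$ we attach
\[
a_y=f(y)-f(-y)\quad(y\in\YYY),\qquad T(f)=\{y\in\YYY:f(y)+f(-y)>0\}.
\]
Up to signs, the $a_y$ are the coefficients of the polynomial that \citet{FS26} associate with $f$. They satisfy $\sum_y a_yy=z$ and $\|a\|_1\le1$. In the other direction, a vector $a\in\RR^{\YYY}$ defines the measure
\[
[a]=\sum_{y:\,a_y\ne0}|a_y|\,\delta_{\sgn(a_y)y},
\]
where $\delta_y$ is the unit mass at $y$. For $T\subseteq\YYY$ put
\[
L_T=\Big\{a\in\RR^T:\sum_{y\in T}a_yy=z\Big\},\qquad \ell(T)=\min_{a\in L_T}\|a\|_1 .
\]

\begin{definition}
Suppose that no coordinate $a_y$, $y\in T$, vanishes identically on $L_T$. We call $T$ \emph{rigid} if $L_T$ is a point, and \emph{flexible} if $L_T$ is a line.
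\end{definition}

A rigid set is linearly independent. A flexible set has exactly one linear relation up to scaling. If $z=0$, the only rigid set is the empty set, with $\ell=0$, and the flexible sets are the minimal dependent sets.

\section{Extremal points}\label{sec:ext}

\begin{theorem}\label{thm:list}
For $d\ge2$ and $\pp\in(0,1)^d$, the extremal points of $\FFF_d(\pp)$ are the following.
\begin{enumerate}
\item[(a)] The pmfs $[b]+\frac12(1-\ell(C))(\delta_y+\delta_{-y})$, where $C$ is rigid, $L_C=\{b\}$, $\ell(C)<1$, and $y\in C$ or $y\in\YYY\setminus\spn C$.
\item[(b)] The pmfs $[b]$, where $C$ is rigid, $L_C=\{b\}$ and $\ell(C)=1$.
\item[(c)] The pmfs $[b+s_+u]$ and $[b+s_-u]$, where $T$ is flexible, $L_T=b+\RR u$, $\ell(T)<1$, and
\[
s_\pm=\pm\min\Big\{\frac{1-\langle\sigma,b\rangle}{|\langle\sigma,u\rangle|}:\ \sigma\in\{-1,1\}^T,\ \pm\langle\sigma,u\rangle>0\Big\}.
\]
\end{enumerate}
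The only repetitions are the pmfs in (c) for which $b+s_\pm u\in\RR^T$ has a zero coordinate. These already occur in (b).
\end{theorem}

\begin{proof}
Let $f\in\FFF_d(\pp)$ have coefficients $a$, and put $T=T(f)$. Two antipodal pairs have the same midpoint, so an extremal support contains at most one such pair.

Suppose that the support contains exactly one pair $\pm y$. Then $\|a\|_1<1$ and $f=[a]+\frac12(1-\|a\|_1)(\delta_y+\delta_{-y})$. The support has $|T|+1$ points. Its affine hull contains the origin and therefore equals $\spn T$. Hence $f$ is extremal exactly when $T=\supp(a)\cup\{y\}$ is linearly independent. This is family (a), with $C=\supp(a)$.

Suppose that the support contains no pair. Then $f=[a]$, $\|a\|_1=1$ and $T=\supp(a)$. The affine relations on the support correspond to the linear relations $u$ on $T$ with $\langle\sgn a,u\rangle=0$. So $f$ is extremal in exactly two cases. In the first, $T$ is independent, which is family (b). In the second, the relations on $T$ form a line $\RR u$, so that $T$ is flexible, and $\langle\sgn a,u\rangle\ne0$. This number is the derivative at $0$ of the convex function $s\mapsto\|a+su\|_1$. It is therefore nonzero if and only if $\ell(T)<1$.

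Finally, let $T$ be flexible with $\ell(T)<1$. By convexity, $L_T$ has exactly two points of $\ell_1$ norm one. They correspond to the ends of the interval defined by $\langle\sigma,b+su\rangle\le1$ for all $\sigma$, that is, to $s_\pm$. If such a point has no zero coordinate, it falls under the second case above. If it vanishes at $y$, then $u_y\ne0$ by flexibility. Its support then carries no relation, and it belongs to (b). Apart from these points, $f$ determines the data that index it.
\end{proof}

\begin{remark}
The extremality of families (a) and (b) can also be read from the rank criteria in Section 3 of \citet{FS26}. The case $z=0$ of Theorem \ref{thm:list} is essentially their Lemma 4.2.
\end{remark}

From now on the means are equal. For $t>0$ the rigid and flexible sets do not depend on $t$, and $\ell(T)=t\lambda(T)$ for a rational number $\lambda(T)$. Put $m(C)=|C|+|\YYY\setminus\spn C|$. With $C$ running over rigid sets and $T$ over flexible sets, Theorem \ref{thm:list} gives, for $p<1/2$,
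\begin{equation}\label{eq:exact}
N_d(p)=\sum_{t\lambda(C)<1}m(C)+\#\{C:t\lambda(C)=1\}
+\sum_{t\lambda(T)<1}\big(2-\#\{C\subset T:t\lambda(C)=1\}\big).
\end{equation}
In particular, $N_d$ is nondecreasing on $(0,1/2)$ once the finitely many rational values $p=\frac12(1-1/\lambda(C))$ are removed.

\begin{example}
Let $d=3$ and $y_i=\one-2e_i$. Take $\YYY=\{\one,y_1,y_2,y_3\}$, whose only relation is $y_1+y_2+y_3=\one$. In the notation of Tables 1 and 2 of \citet{FS25}, the rigid set $\{\one\}$ gives $\rr_1,\rr_2,\rr_3,\rr_5$. The rigid set $\{y_1,y_2,y_3\}$ has $\lambda=3$ and gives $\rr_6,\rr_7,\rr_8$ when $p>1/3$. The flexible set $\YYY$ gives $\rr_4,\rr_6$ when $p\le1/3$, and $\rr_4,\rr_9$ when $p>1/3$. This recovers their theorem.
\end{example}

\begin{example}
Let $d=4$. Take for $\YYY$ the union of two orthogonal bases: $y_i=\one-2e_i$ ($i\le4$), and $h_0=\one$, $h_k=\one-2e_k-2e_4$ ($k=1,2,3$). The change of basis is half a Hadamard matrix. Its minors show that there are twenty minimal dependent sets. Twelve are quadruples, from the relations $y_i\pm y_j=\pm h_k\pm h_l$. Eight are quintuples, made of one basis and one vector of the other.

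The rigid sets are $\{\one\}$, the set $\{y_1,\dots,y_4\}$, six triples $\{y_i,y_j,h_k\}$ and the four sets $\{h_1,h_2,h_3,y_i\}$. Their values of $(\lambda,m)$ are $(1,8)$, $(2,4)$, $(3,7)$ and $(5,4)$ respectively.

Seventeen flexible sets contain $\one$ and have $\lambda=1$. They are the eleven minimal dependent sets through $\one$, and the six quadruples avoiding $\one$ with $\one$ added. The other flexible sets are the 21 five-element subsets of $\YYY\setminus\{\one\}$. The three containing all the $y_i$ have $\lambda=2$, and the rest have $\lambda=3$.

For $\lambda(C)=2,3,5$ there are respectively $1,12,16$ pairs $C\subset T$ with $\lambda(T)<\lambda(C)$. Formula \eqref{eq:exact} now gives Table \ref{tab:four}, in which the last entry is $8+2\cdot20$.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{c|ccccccc}
$p$&$(0,\frac14]$&$(\frac14,\frac13)$&$\frac13$&$(\frac13,\frac25)$&$\frac25$&$(\frac25,\frac12)$&$\frac12$\\[2pt]\hline
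$N_4(p)$&42&52&46&130&118&146&48
\end{tabular}
\caption{Number of extremal points in dimension four.}\label{tab:four}
\end{table}

One subfamily of (c) will turn out to dominate. Let $t>0$ and let $C\subset\YYY$ be a basis of $\RR^d$. Suppose that $\one=\sum_{y\in C}b_yy$ with all $b_y\ne0$, and that $\lambda=\|b\|_1>1/t$. Define
\begin{equation}\label{eq:elem}
\rr_C^\pm=\Big(1-\frac{2p\lambda}{\lambda\mp1}\Big)\delta_{\one}+\frac{2p}{\lambda\mp1}\,[\pm b].
\end{equation}
Both measures have total mass one and mean $t\one$, and their mass at $\one$ is positive because $t\lambda>1$. They are thus the two extremal points attached to the flexible set $C\cup\{\one\}$. We call them \emph{elementary}. For $d=3$ and $p<1/3$ they are $\rr_6$ and $\rr_4$. Set
\[
\beta_d=\frac{2^{d^2-d+1}}{d!},\qquad \Gamma_d=\frac{2^{d^2}}{(d+1)!},\qquad t_d=\sqrt{\frac{\pi\log d}{4d}} .
\]

\begin{theorem}\label{thm:count}
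Fix $\eps\in(0,1)$. The following statements hold as $d\to\infty$, uniformly over the indicated values of $p\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $1-2p\ge(1+\eps)t_d$, then $N_d(p)=(1+o(1))\beta_d$, and a fraction $1-o(1)$ of the extremal points are elementary. In particular, almost all of them give positive probability to $\XX=\zero$.
\item[(ii)] If $1-2p\le(1-\eps)t_d$, then $N_d(p)\ge d^{\eps}\beta_d$ for large $d$, and only a fraction $o(1)$ of the extremal points give positive probability to $\XX=\zero$.
\item[(iii)] For all $p$, we have $N_d(p)=\big(e^{-d^2(1-2p)^2/\pi}+o(1)\big)\Gamma_d$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $p\le1/d$, dividing the masses of the outcomes $\XX\ne\zero$ by $p$ identifies $\FFF_d(p)$ with the polytope of balancing weights. In that range the count in (i) is the result of \citet{BZ25} and \citet{GGLM26}. The single value $p=1/2$ in (iii) follows directly from Wendel's argument and the invertibility of random sign matrices.
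\end{remark}

\section{Number of extremal points}\label{sec:count}

A \emph{sign matrix} is a random matrix with independent uniform entries in $\{-1,1\}$. Changing the signs of rows affects neither the kernel nor the ranks of submatrices. Statements about these therefore remain valid when one column is replaced by a fixed vector of signs. We use this without further comment.

Besides textbook inequalities and the Marchenko--Pastur law, we need two results.
\begin{enumerate}
\item[(S)] Let a $k\times k$ matrix have independent entries in $\{0,\pm1,\pm2\}$, none with an atom larger than $1/2$. For large $k$ it is singular with probability at most $(3/4)^k$ \citep[Corollary 1.2]{BVW10}.
\item[(K)] Let $S$ be a sum of independent centred variables bounded by $h$, with total variance $\sigma^2$. If $r/\sigma\to\infty$ and $rh/\sigma^2\to0$, then $\PP(S\ge r)\ge\exp(-(1+o(1))r^2/(2\sigma^2))$. This is Kolmogorov's lower bound \citep[Lemma 8.1]{LT91}.
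\end{enumerate}

\subsection{Reduction to random sign matrices}

Let $n=d+1$ and let $A$ be a $d\times n$ sign matrix with columns $Y_1,\dots,Y_n$. Put
\[
K=\conv(\pm Y_1,\dots,\pm Y_n)=\{Aa:\|a\|_1\le1\}.
\]
Let $\AAA_t$ be the event that $A$ has rank $d$ and $t\one\in K$. It shrinks as $t$ grows. Let $\GGG_t$ be the event that every $d\times d$ submatrix $B$ of $A$ is invertible and satisfies $\|tB^{-1}\one\|_1\ne1$. Both events are invariant under permutations of rows, permutations of columns and sign changes of columns. Note also that
\begin{equation}\label{eq:ratio}
\beta_d=2|\YYY|^d/d!,\qquad \Gamma_d=2|\YYY|^n/n!,\qquad \beta_d=2n2^{-d}\,\Gamma_d .
\end{equation}

\begin{proposition}\label{prop:red}
Uniformly in $p\in(0,1/2]$,
\[
\Gamma_d\,\PP(\AAA_t\cap\GGG_t)\le N_d(p)\le(1+o(1))\Gamma_d\,\PP(\AAA_t)+o(\beta_d).
\]
Moreover, at most $(1+o(1))\beta_d$ extremal points have $f(\one)>0$.
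\end{proposition}

\begin{proof}
On $\AAA_t\cap\GGG_t$ the columns represent a set $T\subset\YYY$ of size $n$ whose only relation has full support. So $T$ is flexible. The points of $L_T$ with a zero coordinate are, up to signs, the vectors $tB^{-1}\one$, and none of them has $\ell_1$ norm one. The minimum $\ell(T)\le1$ is attained at one of them, so $\ell(T)<1$. Thus two extremal points have $T(f)=T$, and \eqref{eq:ratio} gives the lower bound.

For the upper bound we group the extremal points by $T=T(f)$, and note that $t\one\in\conv(\pm T)$. By Theorem \ref{thm:list}, an independent $T$ occurs at most $d$ times, a set with exactly one relation at most twice, and no other set occurs.

The sets with $|T|<d$ contribute at most $d\sum_{k<d}\binom{|\YYY|}{k}=o(\beta_d)$. The dependent sets of size $d$ contribute $o(\beta_d)$ by (S). Let $D$ be the number of spanning sets of size $n$ with $t\one\in\conv(\pm T)$. They contribute at most $2D\le\Gamma_d\PP(\AAA_t)$. Each basis that occurs lies in $|\YYY|-d$ of these $D$ sets, so the bases contribute at most $dnD/(|\YYY|-d)=o(D)$.

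Finally, the sets containing $\one$ contribute at most $2\binom{|\YYY|}{d}+d\sum_{k<d}\binom{|\YYY|}{k}\le(1+o(1))\beta_d$.
\end{proof}

Table \ref{tab:four} shows that $N_d(p)$ can drop at special rational values of $p$. The next lemma allows us to include these values in Theorem \ref{thm:count}.

\begin{lemma}\label{lem:gen}
There is $c>0$ such that $\PP(\GGG_t)\ge1-e^{-cd}$ for all large $d$ and all $t\in[0,1)$. The same holds conditionally on $Y_1=\one-2e_1$.
\end{lemma}

\begin{proof}
Invertibility follows from (S). It remains to bound, for one submatrix $B$, the probability that $B$ is invertible and $a=tB^{-1}\one$ has $\|a\|_1=1$. Below, $R$ and $R'$ are independent uniform rows of $d$ signs.

First let $B$ be a sign matrix. Dropping the $i$th equation from $Bx=t\one$ leaves a line $L_i$ through $a$, which meets the closed unit $\ell_1$ ball in a segment, possibly a single point. The $d$ lines have independent directions and $a$ lies on the boundary of the ball. Hence $a$ is an endpoint of at least one of the segments.

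Fix $i$ and condition on the other rows, assumed to have rank $d-1$. They determine $L_i$ and the two endpoints. With $q=\max_{x\in L_i}\PP(\langle R,x\rangle=t)$, the $i$th equation holds at an endpoint with probability at most $2q$. If $\langle R,x\rangle=\langle R',x\rangle=t$ for some $x\in L_i$, then the $d-1$ rows together with $R$ and $R'$, bordered by a column of ones, form a singular matrix of order $d+1$. Setting $q=0$ when the rank is smaller than $d-1$, we get $\EE q^2\le(3/4)^{d+1}$ from (S). The probability for $B$ is thus at most $2d(3/4)^{d/2}$.

Now let the first column of $B$ be $\one-2e_1$, and condition on the last $d-1$ rows. Then $L_1=te_1+\RR u$, where $u$ spans their kernel. Since $t<1$, this line has exactly two points $te_1+su$ of $\ell_1$ norm one, and $s\ne0$ for both. At such a point the first equation says that the first row has inner product $2t/s$ with $u$.

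Let $q=\max_x\PP(\langle R,u\rangle=x)$. Fixing one entry of a row at most doubles probabilities, so the conditional probability is at most $4q$. Also $q^2\le\PP(\langle R-R',u\rangle=0)$. Apply (S) to the matrix made of $R-R'$ and the last $d-1$ rows, the latter multiplied by independent signs. This gives $\EE q^2\le(3/4)^d$. A union bound over the $n$ submatrices ends the proof.
\end{proof}

\subsection{The kernel of a sign matrix}

\citet{NV18} show that the normal vector of a random hyperplane has asymptotically Gaussian coordinates. We need a statement of this kind for all the vectors of a kernel of small linear dimension, with exponentially small failure probability. We obtain it from a first moment bound on approximate kernel vectors, similar in spirit to the counting of almost eigenvectors in \citet{BS19}. In this subsection $n$ is an arbitrary large integer. We write $G$ for a standard normal variable.

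\begin{lemma}\label{lem:kernel}
Let $\varphi:\RR\to\RR$ be 1-Lipschitz and let $\zeta\in(0,1)$. There are $\eta,c>0$ with the following property. Let $n$ be large and let $M$ be an $m\times n$ sign matrix with $m\ge(1-\eta)n$. With probability at least $1-e^{-cn}$, every unit vector $u\in\ker M$ satisfies
\begin{enumerate}
\item[(a)] $\big|\frac1n\sum_i\varphi(\sqrt n\,u_i)-\EE\varphi(G)\big|\le\zeta$;
\item[(b)] $\sum_{i\in I}u_i^2\le\zeta^2$ whenever $|I|\le\sqrt n$.
\end{enumerate}
\end{lemma}

For $\varphi(x)=|x|$, part (a) says that $\|u\|_1/\sqrt n$ is within $\zeta$ of $\sqrt{2/\pi}$.

\begin{proof}
Put $\gamma=\zeta^2/100$ and $\tau=\sqrt{8\eta}$, with $\eta$ so small that
\begin{equation}\label{eq:eta}
\tau+3\eta+\eta\log(1/\eta)\le\gamma^2/50 .
\end{equation}
Deleting rows enlarges the kernel, so we may take $m=\lceil(1-\eta)n\rceil$. Let $\UUU$ be the set of unit vectors violating (a) or (b), and let $\UUU_\tau$ be the union of the closed balls of radius $\tau$ centred in $\UUU$. Let $g\sim N(0,I_n/n)$ be independent of $M$, and define
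\[
W(g)=\exp\Big(-\frac{\|Mg\|^2}{2\eta^2}\Big),\qquad Z=\EE_g[W(g);\,g\in\UUU_\tau],\qquad Q=I_n+\frac{M^{\top}M}{\eta^2n}.
\]
We show that $Z$ is large when $\ker M$ meets $\UUU$, whereas $\EE Z$ is small.

\emph{Step 1: two bounds on $Q$.} A $j\times j$ minor of $M$ has mean square $j!$. By the Cauchy--Binet formula, with $i=n-j$,
\[
\EE\det Q\le\sum_{j=0}^n\frac{\binom nj^2j!}{(\eta^2n)^{j}}
\le\frac{n!}{(\eta^2n)^n}\sum_{i\ge0}\frac{(\eta n)^{2i}}{(i!)^2}
\le\frac{n!}{n^n}\,\eta^{-2n}e^{2\eta n}.
\]
By interlacing, adding or replacing one row of $M$ changes $\tr Q^{-1}$ by at most one. Completing $M$ to a square matrix and using the Marchenko--Pastur law, we get
\[
\limsup_n\frac{\EE\tr Q^{-1}}n\le\eta+\int_0^4\frac{1}{1+x/\eta^2}\,\frac{\sqrt{4-x}}{2\pi\sqrt x}\,dx
\le\eta+\int_0^\infty\frac{dx}{\pi\sqrt x\,(1+x/\eta^2)}=2\eta .
\]
Apply Markov's inequality to the determinant and McDiarmid's inequality to the trace. Outside an event of exponentially small probability,
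\begin{equation}\label{eq:Q}
\det Q\le\eta^{-2n}e^{-n+4\eta n},\qquad\tr Q^{-1}\le4\eta n .
\end{equation}

\emph{Step 2: a lower bound on $Z$.} Assume \eqref{eq:Q}. The law of $g$ weighted by $W$ equals $(\det Q)^{-1/2}$ times the law $N(0,Q^{-1}/n)$. The latter has second moment at most $4\eta$, so it gives mass at least $1/2$ to the ball $\|g\|\le\tau$. If $u\in\UUU\cap\ker M$, then $W(g+u)=W(g)$. Translating by $u$ and using the symmetry $g\mapsto-g$, we find
\begin{equation}\label{eq:Zlow}
Z\ge e^{-n/2}\,\EE_g\big[W(g)\cosh(n\langle g,u\rangle);\,\|g\|\le\tau\big]
\ge\tfrac12e^{-n/2}(\det Q)^{-1/2}\ge\tfrac12\eta^ne^{-2\eta n}.
\end{equation}

\emph{Step 3: one row.} We have $\EE Z=\EE_g[\psi(g)^m;\,g\in\UUU_\tau]$, where $\psi(g)=\EE_\xi\exp(-\langle\xi,g\rangle^2/(2\eta^2))$ and $\xi$ is a uniform vector of signs. Fix $g\in\UUU_\tau$, so that $1-\tau\le\|g\|\le2$. Write $g=g'+g''$, where $g'$ keeps the $k=\lfloor\sqrt n\rfloor$ coordinates of largest modulus. Put $s^2=\eta^2+\|g''\|^2\le5$ and $S=\langle\xi,g'\rangle$.

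The coordinates of $g''$ are at most $2n^{-1/4}$ in modulus. Lindeberg's replacement of $\langle\xi,g''\rangle$ by $\|g''\|G$ therefore gives
\[
\psi(g)=\frac\eta s\,\EE e^{-S^2/(2s^2)}+O(\eta^{-3}n^{-1/4}).
\]
Since $\EE S^4\le3\|g'\|^4\le12\|g'\|^2$, we have
\[
\EE e^{-S^2/(2s^2)}\le\EE e^{-S^2/10}\le1-\frac{\EE S^2}{10}+\frac{\EE S^4}{200}\le1-\frac{\|g'\|^2}{25}.
\]
Hence, uniformly on $\UUU_\tau$,
\begin{equation}\label{eq:psi}
\psi(g)^m\le e^{o(n)}(\eta/s)^m\,e^{-m\|g'\|^2/25}.
\end{equation}

\emph{Step 4: an upper bound on $\EE Z$.} Consider first the $g\in\UUU_\tau$ with $\|g'\|\le\gamma$. For them $s\ge1-2\gamma\ge e^{-3\gamma}$. A point of $\UUU$ within distance $\tau$ of $g$ satisfies (b), since $\gamma+\tau\le\zeta$, so it violates (a). The function $F(g)=\frac1n\sum_i\varphi(\sqrt ng_i)$ is 1-Lipschitz with mean $\EE\varphi(G)$, and we obtain $|F(g)-\EE F|\ge\zeta/2$. By Gaussian concentration this has probability at most $2e^{-\zeta^2n/8}$. These $g$ contribute at most $\eta^me^{-9\gamma n+o(n)}$ to $\EE Z$.

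Consider next the $g\in\UUU_\tau$ with $\|g'\|>\gamma$. On $\UUU_\tau$ the density of $g$ is at most $(n/(2\pi e))^{n/2}e^{\tau n}$. Choosing the $k$ positions of $g'$ and integrating over their values gives a factor at most $\binom nk4^k=e^{o(n)}$. For large $n$ we have $1\le n-k-m\le\eta n$. Since $s\ge\|g''\|$, the integral of $s^{-m}$ over $g''$ is at most
\[
\int_{x\in\RR^{n-k},\ \|x\|\le2}\|x\|^{-m}dx=\omega_{n-k}\,\frac{2^{n-k-m}}{n-k-m}\le\Big(\frac{2\pi e}{n}\Big)^{n/2}e^{\eta n+o(n)},
\]
where $\omega_{n-k}$ is the area of the unit sphere of $\RR^{n-k}$. As $m/25\ge n/30$, these $g$ contribute at most $\eta^m\exp((\tau+\eta-\gamma^2/30)n+o(n))$, by \eqref{eq:psi}. This bound also dominates the first contribution.

By Markov's inequality and \eqref{eq:eta}, the probability that $Z$ reaches the last bound in \eqref{eq:Zlow} is at most
\[
\exp\big((\tau+3\eta+\eta\log(1/\eta)-\gamma^2/30)n+o(n)\big)\le e^{-\gamma^2n/75+o(n)} .
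\]
Together with Steps 1 and 2, this proves the lemma.
\end{proof}

\subsection{Above the threshold}

We return to $n=d+1$. The first step shows that $t\one\in K$ essentially forces a column close to $\pm\one$. It follows the usual treatment of compressible vectors \citep[see][]{JSS21}, with a moment argument of \citet{FKN02}.

\begin{lemma}\label{lem:near}
Fix $\kappa>0$ and let $t\ge t_d$. The probability that $t\one\in K$, while each of the vectors $\pm Y_i$ differs from $\one$ in more than $\kappa d$ coordinates, is $o(2^{-d})$.
\end{lemma}

\begin{proof}
For an absolute constant $C_0$, the operator norm of $A$ is at most $C_0\sqrt d$ outside an event of probability $4^{-d}$ \citep[Theorem 4.4.5]{V18}. Assume this bound and the event in the statement. Then $Av=\one$ for some $v$ with $\|v\|_1\le1/t_d$.

Round each coordinate of $v$ towards zero to a multiple of $d^{-1/2}$, and call the result $w$. Then $\|v-w\|^2\le d^{-1/2}\|v\|_1=o(1)$, so
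\begin{equation}\label{eq:approx}
\|Aw-\one\|^2\le C_0^2\sqrt d/t_d=o(d).
\end{equation}
The vector $\sqrt d\,w$ is integral and has $\ell_1$ norm at most $\sqrt d/t_d=o(d)$. There are thus $e^{o(d)}$ possibilities for $w$. Moreover, $w$ is at distance at least $\sqrt\kappa/C_0$ from every $\pm e_i$. Otherwise \eqref{eq:approx} would give $\|\pm Y_i-\one\|^2\le(\kappa+o(1))d$, contrary to the assumption.

Fix such a $w$, let $\xi$ be a uniform vector of signs, and put $H=\langle\xi,w\rangle^2-1$. Then
\[
\EE H^2=(\|w\|^2-1)^2+2\Big(\|w\|^4-\sum_iw_i^4\Big)\ge(\|w\|^2-1)^2+2\|w\|^2\big(\|w\|^2-\max_iw_i^2\big).
\]
The right side is small only if $w$ is close to some $\pm e_i$. So $\EE H^2>18\alpha^2$ for some $\alpha\in(0,1)$ depending only on $\kappa$. Bonami's inequality gives $\EE H^4\le81(\EE H^2)^2$, and the Paley--Zygmund inequality then gives $\PP(|H|>3\alpha)\ge1/324$. Since $\langle\xi,w\rangle$ is symmetric,
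\[
\PP(|\langle\xi,w\rangle-1|\le\alpha)\le\tfrac12\,\PP(|H|\le3\alpha)\le q:=\tfrac{323}{648}<\tfrac12 .
\]
By \eqref{eq:approx}, all but $o(d)$ rows $\xi$ of $A$ satisfy $|\langle\xi,w\rangle-1|\le\alpha$. Summing over the exceptional rows and over $w$ gives probability at most $e^{o(d)}q^d=o(2^{-d})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}(i)]
\emph{Upper bound.} By Proposition \ref{prop:red} and \eqref{eq:ratio}, it suffices to prove
\begin{equation}\label{eq:up}
\PP(\AAA_t)\le(1+o(1))\,2n2^{-d}.
\end{equation}
By monotonicity we may take $t=(1+\eps)t_d$. Choose $\zeta\in(0,1)$ with $(1-\zeta)^4(1+\eps)>1$. Let $\eta,c$ be given by Lemma \ref{lem:kernel} for $\varphi(x)=|x|$ and accuracy $\zeta\sqrt{2/\pi}$. Choose $\kappa\in(0,\eta/2)$ such that $\sum_{k\le\kappa d}\binom dk\le e^{cd/2}$.

Condition on $Y_1=\one-2\one_J$, where $\one_J$ is the indicator vector of a set $J$ of size $k$, with $1\le k\le\kappa d$. Expose the rows outside $J$, and let $E$ be their kernel. The event $\AAA_t$ requires $\dim E=k+1$, so we assume this. Outside an event of probability $e^{-cn}$, we also have
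\[
\|v\|_1\ge(1-\zeta)\sqrt{2n/\pi}\,\|v\|\qquad\text{for all }v\in E .
\]
On $\AAA_t$ there is $w$ with $Aw=\one$ and $\|w\|_1\le1/t$. The vector $v=w-e_1$ satisfies $Av=2\one_J$ and $\|v\|_1\le1+1/t$. Therefore $v\in E$ and
\[
\|v\|\le\frac2r,\qquad\text{where}\quad r=\frac{2t}{1+t}(1-\zeta)\sqrt{2n/\pi}.
\]
Let $R$ be the sum of the rows in $J$. Since $\langle R,v\rangle=2k$, the projection of $R$ on $E$ has length at least $kr$.

Take a $\zeta$-net of the unit sphere of $E$, depending only on $E$, with at most $(3/\zeta)^{k+1}$ points. One of its points $x$ satisfies $\langle R,x\rangle\ge(1-\zeta)kr$. The rows in $J$ are uniform except for their first entries, and fixing these costs a factor at most $2^k$. Hoeffding's inequality gives
\[
\PP(\AAA_t\mid Y_1=\one-2\one_J)\le e^{-cn}+2^k(3/\zeta)^{k+1}e^{-k(1-\zeta)^2r^2/2}.
\]
We have $(1-\zeta)^2r^2/2\sim(1-\zeta)^4(1+\eps)^2\log d$. For large $d$ the last term is thus at most $(C_1d^{-1-\eps})^k$, where $C_1=18/\zeta^2$.

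Now use Lemma \ref{lem:near}, and sum over the column, its sign and the set $J$. Bounding the conditional probability by $1$ when $J=\emptyset$, we get
\[
\PP(\AAA_t)\le o(2^{-d})+2n2^{-d}\Big(1+e^{-cd/2}+\sum_{k\ge1}(C_1d^{-\eps})^k\Big),
\]
which is \eqref{eq:up}.

\emph{Elementary points.} Let $B$ be a $d\times d$ sign matrix. By (S), with probability $1-o(1)$ all the $d\times d$ submatrices of $(\one\,|\,B)$ are invertible. Then $b=B^{-1}\one$ has no zero coordinate, and $v=(-1,b)$ spans the kernel of $(\one\,|\,B)$. Put $\lambda=\|b\|_1$. By Lemma \ref{lem:kernel}, with probability $1-o(1)$,
\begin{equation}\label{eq:lam}
1+\lambda=\|v\|_1\ge\tfrac12\sqrt n\,\|v\|\ge\tfrac12\sqrt n .
\end{equation}
Since $1/t_d=o(\sqrt n)$, this gives $\lambda>1/t$ for every $t\ge t_d$. Hence $(1-o(1))|\YYY|^d/d!$ sets $C$ qualify in \eqref{eq:elem}. They give $(1-o(1))\beta_d$ distinct elementary points, which matches the upper bound.
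\end{proof}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem \ref{thm:count}(ii)]
Put $t_*=(1-\eps)t_d$, and choose $\zeta\in(0,1)$ such that
\[
\nu:=\frac{(1+\zeta)^2(1-\eps)^2}{1-\zeta^2}<1-\eps .
\]
Condition on $Y_1=\one-2e_1$ and expose the last $d-1$ rows. Their kernel has dimension at least two, so we can select in it a unit vector $x$ with $x_1=0$. By Lemma \ref{lem:kernel}, with probability $1-o(1)$ the vector $x$ satisfies part (b) of that lemma and $\|x\|_1\le(1+\zeta)\sqrt{2n/\pi}$. Assume this.

Let $S$ be the inner product of the first row with $x$, so that $Ax=Se_1$. If
\[
S\ge r:=\frac{2t_*}{1-t_*}(1+\zeta)\sqrt{2n/\pi},
\]
then $w=e_1+2x/S$ satisfies $Aw=\one$ and $\|w\|_1\le1/t_*$. In that case $t\one\in K$ for all $t\in[0,t_*]$.

Split $S=S'+S''$, where $S'$ comes from the $\lfloor\sqrt n\rfloor$ coordinates of $x$ of largest modulus. As $x_1=0$, the two parts are independent and symmetric. The terms of $S''$ are bounded by $n^{-1/4}$, and its variance lies in $[1-\zeta^2,1]$. Since $r^2/2\sim(1+\zeta)^2(1-\eps)^2\log d$, result (K) gives
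\[
\PP(S\ge r)\ge\tfrac12\PP(S''\ge r)\ge d^{-\nu-o(1)}.
\]
With Lemma \ref{lem:gen} we obtain, for large $d$ and all $t\in[0,t_*]$,
\[
\PP(\AAA_t\cap\GGG_t\mid Y_1=\one-2e_1)\ge2d^{-1+\eps}.
\]
By symmetry the same bound holds given any of the $2nd$ events $Y_i=\pm(\one-2e_j)$. Each has probability $2^{-d}$, and any two occur together with probability at most $4^{-d}$. Bonferroni's inequality gives
\[
\PP(\AAA_t\cap\GGG_t)\ge2nd\,2^{-d}\cdot2d^{-1+\eps}-(2nd)^24^{-d}\ge d^{\eps}\,2n2^{-d}.
\]
Both claims now follow from Proposition \ref{prop:red} and \eqref{eq:ratio}.
\end{proof}

\subsection{The Gaussian window}

\begin{proof}[Proof of Theorem \ref{thm:count}(iii)]
Let $\theta=\max\{s\ge0:s\one\in K\}$. By Proposition \ref{prop:red} and Lemma \ref{lem:gen}, uniformly in $p$,
\[
N_d(p)/\Gamma_d=\PP(\theta\ge t)+o(1).
\]
Let $E\subset\RR^{d+2}$ be the kernel of $(\one\,|\,A)$, with coordinates numbered from $0$, and let $P_E$ be the orthogonal projection on it. It has the law of the kernel of a $d\times(d+2)$ sign matrix. We condition on $\dim E=2$, which has probability $1-o(1)$. By Lemma \ref{lem:kernel}(a),
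\[
\theta=\max_{v\in E,\ \|v\|=1}\frac{|v_0|}{\|v\|_1-|v_0|}=(1+o_{\PP}(1))\,\frac{\|P_Ee_0\|}{\sqrt{2d/\pi}} .
\]
Let the two columns of a matrix $V$ form an orthonormal basis of $E$, and let $V_I\in\RR^2$ be a uniformly chosen row. The law of $E$ is invariant under permutations of coordinates, so $\|V_I\|=\|P_Ee_I\|$ has the same law as $\|P_Ee_0\|$.

For a fixed unit vector $w\in\RR^2$, the vector $Vw$ is a unit vector of $E$. Lemma \ref{lem:kernel}(a) therefore gives $\EE\varphi(\sqrt{d+2}\,\langle V_I,w\rangle)\to\EE\varphi(G)$ for every bounded Lipschitz $\varphi$. By the Cram\'er--Wold theorem, $\sqrt{d+2}\,V_I$ converges in law to a standard normal vector in the plane. The length of such a vector exceeds $r$ with probability $e^{-r^2/2}$. Hence
\[
\PP(d\theta\ge x)\to e^{-x^2/\pi}\qquad(x\ge0).
\]
The limit law is continuous, so the convergence is uniform in $x$. Taking $x=dt$ ends the proof.
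\end{proof}

\section{Extremal correlations}\label{sec:corr}

In dimension three the extremal points have several different correlation structures, and $\rr_4$ has all its correlations equal to $(1-2p)/(2-2p)$ \citep{FS25}. In high dimension this value becomes typical.

\begin{proposition}
Fix $\eps,\alpha\in(0,1)$. As $d\to\infty$, uniformly over $p>0$ with $1-2p\ge(1+\eps)t_d$, a fraction $1-o(1)$ of the extremal points of $\FFF_d(p)$ satisfy
\[
\max_{i\ne j}\Big|\rho(X_i,X_j)-\frac{1-2p}{2(1-p)}\Big|\le\alpha .
\]
In particular, for fixed $p\in(0,1/2)$ almost all extremal points are pairwise positively correlated.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:count}(i) it suffices to consider the elementary points built from a sign matrix $B$. Let $b$, $\lambda$ and $v$ be as in \eqref{eq:lam}. From \eqref{eq:elem} and $\rho(X_i,X_j)=1-\PP(X_i\ne X_j)/(2p(1-p))$ we get
\[
\rho(X_i,X_j)=1-\frac{\lambda}{\lambda\mp1}\cdot\frac{1-\chi_{ij}}{2(1-p)},\qquad
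\chi_{ij}=\frac1\lambda\sum_{l=1}^d|b_l|B_{il}B_{jl}.
\]
By \eqref{eq:lam}, $\lambda\to\infty$ in probability. It remains to show that $\max_{i\ne j}|\chi_{ij}|\to0$ in probability.

Fix $i\ne j$ and $\zeta\in(0,1)$, and expose the other $d-2$ rows of $(\one\,|\,B)$. By (S), their kernel $E$ has dimension three outside an event of exponentially small probability. The products $B_{il}B_{jl}$ are independent uniform signs, and $h(x)=\sum_{l=1}^d|x_l|B_{il}B_{jl}$ is $\sqrt d$-Lipschitz. Hoeffding's inequality on a $\zeta$-net shows that $|h(x)|\le2\zeta\sqrt d\,\|x\|$ for all $x\in E$, except with probability $2(3/\zeta)^3e^{-\zeta^2d/2}$.

Taking $x=v$ and using \eqref{eq:lam} gives $|\chi_{ij}|\le4\zeta(1+\lambda)/\lambda\le8\zeta$. A union bound over the pairs $i,j$ ends the proof.
\end{proof}

\section{Conclusion and further research}\label{sec:conc}

The three-dimensional tables are the first case of a list that holds in every dimension. For equal means above the threshold $1-2p=t_d$, the single formula \eqref{eq:elem} accounts for almost all of that list. Below the threshold, almost all extremal points avoid the outcome $\XX=\zero$.

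Two ranges remain open. When $d(1-2p)\to\infty$ and $1-2p\le(1-\eps)t_d$, Theorem \ref{thm:count} gives only $d^\eps\beta_d\le N_d(p)=o(\Gamma_d)$. When $(1-2p)/t_d\to1$, it does not determine the ratio $N_d(p)/\beta_d$. It would also be of interest to count the extremal points for unequal means, where Theorem \ref{thm:list} still applies.

\end{document}
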